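# Probabilistic Beam Tracking: A Short Proof of Exactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Beliefs over many state variables can rarely be stored as explicit tables. Bonet and Geffner showed that they can be stored exactly as products of independently updated factors, one per causally closed beam, provided that the variables shared among beams are *backward deterministic*. We give a one-paragraph proof of this theorem. Rather than factoring the global update, we *multiply the local updates*. Each beam sums over its own candidates for the previous state, the candidates of different beams always fit together, and so the product is the ordinary Bayes filter. The proof does not split the transition model into internal and external parts, and it needs no separate argument for impossible valuations. It also covers the version with sampled variables, which was originally stated without proof.

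## 1 Introduction

An agent with noisy actions and sensors has to maintain a distribution over states, and the number of states grows exponentially with the number of variables. The usual remedies are approximate: the distribution is projected onto small clusters [Boyen and Koller, 1998], or some variables are sampled [Murphy, 1999; Doucet *et al.*, 2000]. *Probabilistic beam tracking* (PBT) [Bonet and Geffner, 2016] rests instead on an exact result. If the variables shared among beams are backward deterministic, the belief is at all times a normalized product of local factors, each of which is updated without consulting the others.

In this work we give a simpler proof of that result, with the same hypotheses and the same factors. The idea is that *a product of sums over local predecessors is a sum over global predecessors, as long as the beams cannot disagree about the past*. Backward determinism rules out such disagreement.

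As an illustration, take two beams $\{V,W_1\}$ and $\{V,W_2\}$, and an action that copies the hidden fair bit $V$ into $W_1$ and $W_2$. Suppose the action also erases $V$. The first beam can then explain $W_1=1$ by an old value $V=1$, while the second explains $W_2=0$ by an old value $V=0$. Multiplying their factors gives positive weight to a state that cannot occur. If the action preserves or flips $V$, both beams read the same old value off the new state, and these spurious combinations disappear.

We first review related work and fix the model. We then prove the theorem for decomposable systems, compare the proof with the original one, and apply it to systems with sampled variables. A brief discussion closes the paper.

## 2 Background and Related Work

Let $tr(x'|x,a)$ and $q(o|x',a)$ be the transition and sensing probabilities of a system with finitely many states. Let $B^h(x)=\mathbb P(x|h)$ be the belief after a history $h$ of actions and observations. For $h'=\langle h,a,o\rangle$ with $\mathbb P(o|h,a)>0$, the *Bayes filter* gives

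$$
B^{h'}(x')\;=\;\alpha\sum_x q(o|x',a)\,tr(x'|x,a)\,B^h(x),
\tag{1}
$$

where $\alpha=1/\mathbb P(o|h,a)$.

It is well known that (1) preserves products over *disjoint* groups of variables that evolve and are sensed independently, given what is observed or sampled. This underlies Rao-Blackwellized mapping [Murphy, 1999; Montemerlo *et al.*, 2002], and appears in tensor form in recent work on interacting agents [Ehrlich *et al.*, 2026]. The algebra involved is the distributive law, as in most exact inference [Aji and McEliece, 2000].

Beams may *overlap*. For beliefs that are sets of states, Bonet and Geffner [2013; 2014] combine overlapping beams by relational joins, and obtain completeness when the past values of shared variables can be recovered. The benefit of one-to-one dynamics for logical filtering was noted earlier by Amir and Russell [2003].

The closest work is that of Bonet and Geffner [2016], abbreviated BG below, which contains the only earlier proof of the probabilistic theorem that we know of. The model, the update equations, and the statements proved here are theirs. Like BG, we use induction, Bayes' rule, and distributivity. Our contribution is the shorter argument, in which a join of local predecessor sets replaces the rest of their derivation.

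## 3 Model, Beams, and Regressions

**Model.** A state $x$ is a valuation of a finite set $X$ of variables with finite domains. A 2-slice dynamic Bayesian network gives $tr$ and $q$ as products of conditional probability tables, one for each state variable and each observation variable. The *causes* of a variable are the state variables that occur as its parents, in either slice. We write $V^t$ for variable $V$ at time $t$. *Possible* means having positive probability, and only possible histories are considered.

**Beams.** A *beam* is a non-empty set of state variables that contains the causes of its members. We fix beams $X_1,\dots,X_m$ that cover $X$, such that the causes of each observation variable lie together in some beam. The collection need not be minimal. Variables in exactly one beam are *internal* and form the set $Y$. The others are *external* and form the set $Z$. The restriction of a state $x=yz$ to beam $j$ is written $x_j=y_jz_j$.

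**Factored Model.** Assign each state variable to the first beam that contains it, and each observation variable to the first beam that contains its causes. Let $tr_j$ and $q_j$ be the products of the tables of the state and observation variables assigned to beam $j$, with empty products equal to 1. These tables mention no state variable outside the beam, so

$$
tr(x'|x,a)=\prod_j tr_j(x'_j|x_j,a),
\qquad
q(o|x',a)=\prod_j q_j(o_j|x'_j,a).
\tag{2}
$$

As in BG, the prior is assumed to be a normalized product of given non-negative factors, one per beam. These are the factors $B^h_j(x_j)$ for the empty history.

**Definition 1 (Backward Determinism** [Bonet and Geffner, 2014; 2016]**).** *A state variable $V$ is backward deterministic if, for each history $h$ of $t$ steps and each action $a$, there is a regression function $\mathcal R_a(\cdot|h)$ such that $V^t=\mathcal R_a(V^{t+1}|h)$ with probability 1, given $h$ and $a$. A model is belief decomposable if every external variable has this property.*

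**Regressions.** With $h$ and $a$ understood, $\mathcal R(z'_j)$ is obtained by regressing $z'_j$ one variable at a time. If $z'_j$ is impossible at time $t+1$ given $h$ and $a$, we set $\mathcal R(z'_j)=\bot$.

## 4 Exactness in Belief Decomposable Systems

For $h'=\langle h,a,o\rangle$, PBT updates the factor of beam $j$ by

$$
B^{h'}_j(x'_j)\;=\;q_j(o_j|x'_j,a)\sum_{y_j} tr_j\big(x'_j\,|\,y_j,\mathcal R(z'_j),a\big)\;B^h_j\big(y_j,\mathcal R(z'_j)\big),
\tag{3}
$$

where the sum is empty if $\mathcal R(z'_j)=\bot$. This is Eq. 15 of BG.¹ The update uses no other beam's factor. Given the regressions, each entry takes one term per valuation of the beam's internal variables, so the cost is exponential only in the size of the beam.

**Theorem 1** [Bonet and Geffner, 2016]**.** *In a belief decomposable model, for every history $h$ there is a constant $\beta(h)>0$ such that, for all states $x$,*

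$$
B^h(x)\;=\;\beta(h)\prod_j B^h_j(x_j).
\tag{4}
$$

*Proof.* Equation (4) holds for the empty history. Assume it for $h$, and fix $h'=\langle h,a,o\rangle$ and any state $x'$. Let $S_j$ be the set of valuations $(y_j,\mathcal R(z'_j))$ over which (3) sums. Multiplying out the $m$ sums gives one term for each way of choosing a valuation from every $S_j$. The chosen valuations never conflict, since all beams that share a variable $V$ give it the same value $\mathcal R_a(v'|h)$. A choice is therefore the same thing as a state in $S=\{x: x_j\in S_j\text{ for all }j\}$. By (2) and (4),

$$
\begin{aligned}
\beta(h)\prod_j B^{h'}_j(x'_j)
&=\sum_{x\in S}\ \beta(h)\prod_j q_j(o_j|x'_j,a)\,tr_j(x'_j|x_j,a)\,B^h_j(x_j)\\
&=\sum_{x\in S}\ q(o|x',a)\,tr(x'|x,a)\,B^h(x).
\end{aligned}
\tag{5}
$$

Every $x$ with $tr(x'|x,a)B^h(x)>0$ lies in $S$, because a possible transition satisfies $z_j=\mathcal R(z'_j)$ for all $j$. The last sum thus equals the sum in (1), and (4) holds for $h'$ with $\beta(h')=\alpha\,\beta(h)$. ∎

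¹ BG include a positive normalizing constant in the update. As the update is linear, this changes only $\beta$. They print the test for $\bot$ on all of $z'$ in Eq. 15 and on $z'_j$ in Eq. 21. We use the latter, which is the one that defines a function of the beam alone. By Corollary 1, the two tests yield the same product.

### 4.1 Comparison with the Original Derivation

The proof of the theorem is now complete. It replaces Eqs. 2–15 of BG and dispenses with two of their ingredients.

The first is the *splitting of the transition*. BG use the chain rule to divide the predicted belief into an internal and an external part. They introduce the regression into each part by conditioning, factor each part separately, and then merge the two again. In (5), each $tr_j$ stays whole and no intermediate conditional distribution appears.

The second is a *local-to-global property*. Since BG condition on $z'$, their calculation requires $z'$ to be possible. For the remaining states the product must be shown to vanish. Here they rely on the remark, given without proof, that an impossible $z'$ is already impossible on some beam. This does not follow from backward determinism alone.

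*Example:* Take three static bits, with the three pairs as beams, and a prior that is uniform over the valuations of even parity. The valuation $111$ is impossible, although its restriction to each beam is possible.

The remark is nonetheless true in BG's setting, where this prior is excluded because it does not factor over the beams. Our proof never asks whether $z'$ is possible, so the remark becomes a consequence.

**Corollary 1.** *Under the hypotheses of Theorem 1, $z'$ is possible given $h$ and $a$ if and only if every $z'_j$ is.*

*Proof.* With all $q_j$ replaced by 1, calculation (5) expresses $\mathbb P(x'|h,a)$ as $\beta(h)$ times a product of beam factors. Each internal variable occurs in only one factor, so summing these variables out gives $\mathbb P(z'|h,a)=\beta(h)\prod_j g_j(z'_j)$ for some $g_j\ge 0$. A possible $z'_j$ extends to a possible valuation of $Z$, and hence has $g_j(z'_j)>0$. If every $z'_j$ is possible, the product is thus positive. The converse is immediate. ∎

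## 5 Exactness in Non-Decomposable Systems

When some external variables are not backward deterministic, PBT samples them. Write $X=YZU$, where $U$ holds the sampled variables and $Z$ now holds only the backward deterministic external variables. A sampled history $\bar u=\langle u^0,\dots,u^t\rangle$ records the values of $U$ from time 0 on, and $u$ denotes its last entry.

The initial factors are the prior factors with $u^0$ substituted. For $\bar u'=\langle\bar u,u'\rangle$ and $x'_j=y'_jz'_ju'_j$, the update is

$$
B^{h'}_j(y'_j,z'_j|\bar u')=q_j(o_j|x'_j,a)\sum_{y_j} tr_j\big(x'_j\,|\,y_j,\mathcal R(z'_j),u_j,a\big)\,B^h_j\big(y_j,\mathcal R(z'_j)\,|\,\bar u\big),
\tag{6}
$$

again with an empty sum for $\bot$. BG state the following result in their Eqs. 20–21.

**Theorem 2.** *Whenever $\mathbb P(\bar u|h)>0$, there is a constant $\beta(h,\bar u)>0$ such that, for all $y$ and $z$,*

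$$
\mathbb P(y,z|\bar u,h)\;=\;\beta(h,\bar u)\prod_j B^h_j(y_j,z_j|\bar u).
$$

*Proof.* For the empty history, this is the prior conditioned on $u^0$. For the inductive step, let $S_j$ consist of the valuations $(y_j,\mathcal R(z'_j),u_j)$ over which (6) sums, and define $S$ as before. The beams agree on $Z$ through the regressions and on $U$ through the sample. Multiplying out as in (5) gives

$$
\beta(h,\bar u)\prod_j B^{h'}_j(y'_j,z'_j|\bar u')
=\sum_{y,z\,:\ yzu\in S} q(o|x',a)\,tr(x'|y,z,u,a)\,\mathbb P(y,z|\bar u,h).
$$

A transition that is possible given $\bar u$, $h$, and $a$ is also possible given $h$ and $a$, so the restriction to $S$ omits only zero terms. The sum is therefore $\mathbb P(y',z',u',o\,|\,\bar u,h,a)$. Dividing by $\mathbb P(u',o\,|\,\bar u,h,a)$, which is positive when $\mathbb P(\bar u'|h')>0$, gives the claim for $h'$ and $\bar u'$. ∎

## 6 Discussion

We have shown that the PBT factorization, with or without sampled variables, follows from multiplying out the local updates. The argument concerns the representation of beliefs. Extracting marginals from the factors is a separate and generally hard problem, which it does not address.

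Only two properties of the sets $S_j$ were used: their members *agree* on shared variables, and they *cover* every possible predecessor of $x'$. Backward determinism and sampling are two ways of securing these properties, and there are others. Suppose two external bits have a uniform joint prior and evolve by $V'=V$ and $W'=V\oplus W$. Then $W$ is not backward deterministic, and PBT would sample it. Yet every beam that contains $W$ also contains its cause $V$, and can regress $W$ to $V'\oplus W'$. With this regression in (3), the proof of Theorem 1 applies unchanged, and $W$ need not be sampled.
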